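# Deterministic Maximization of Submodular Objectives under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maintaining a set of at most $k$ items that approximately maximizes a monotone submodular function while items of an $n$-element ground set are inserted and deleted. Our focus is on deterministic algorithms that evaluate the objective only on items currently present and obey a query budget at every update. Randomized algorithms achieve a constant factor with polylogarithmically many queries in expectation, but no constant-factor deterministic algorithm with a sublinear budget was known in this setting. We show that none exists with budget $n^{1-\varepsilon}$, and that the optimal approximation factor is $\Theta(k^{1/4})$. This holds for every fixed $0<\varepsilon<1/3$ and all $k$ up to a small power of $n$. The factor is attained by a new algorithm, Cross-Greedy, which improves on the $O(\sqrt k)$ factor obtained by merging greedy summaries. For budgets $n^{\delta}$ we show that the optimal factor is $k^{1-\Theta(\delta)}$. Finally, we obtain the same bounds for the amortized cost of deterministic algorithms whose memory retains no trace of deleted items.

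## 1 Introduction

Data summarization, sensor placement and many other selection tasks in machine learning ask for a solution of

$$
\mathrm{OPT}(X):=\max_{S\subseteq X,\ |S|\le k} f(S), \tag{1}
$$

where $f:2^V\to\mathbb R_+$ is a normalized monotone submodular function and $X\subseteq V$ is the set of available items. In practice $X$ changes over time. New records arrive, sensors fail, and users withdraw their data. The *fully dynamic* version of Problem (1) asks for a good solution after every insertion and deletion, at a cost well below that of solving the problem again.

Three requirements are natural in such applications. An item that has been withdrawn should no longer be used in evaluations of $f$. Every update should be fast. The guarantee should also hold with certainty, however the updates are chosen. In this work, we determine the best approximation factor compatible with all three at polynomially sublinear cost.

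**Background and related work.** For fixed $X$, the Greedy algorithm achieves the factor $e/(e-1)$ [1], and a constant factor can be obtained deterministically with $O(n)$ queries [2]. When there are only insertions, deterministic algorithms maintain a constant factor with $O(\log k)$ queries per update [3, 4].

With deletions, Lattanzi *et al.* [5] and Monemizadeh [6] gave the first efficient $(2+\varepsilon)$-approximations; see also [7]. Later work bounded the expected cost of each individual update [8] and treated matroid constraints [8, 9], most recently with polylogarithmic amortized cost [10]. All of these algorithms are randomized and assume that the updates are fixed in advance. Chen and Peng [4] proved that factors strictly better than 2 require polynomially many amortized queries. Their bounds apply to randomized algorithms, and they leave open whether a deterministic algorithm can achieve some larger constant.

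To our knowledge, the best published guarantee that carries over to our setting comes from distributed optimization. One splits $V$ into blocks, runs Greedy in each block, and runs it again on the union of the results. This gives a factor $O(\sqrt k)$ [11, 12], and with $\sqrt n$ blocks it can be maintained with $O(k^2\sqrt n)$ queries per update. Small composable summaries cannot do substantially better than $\sqrt k$ [13].

The closest lower bound is that of Bateni *et al.* [14] for deterministic dynamic $k$-center clustering. Their adversary deletes frequently queried points so that the query graph stays sparse, and obtains a roughly logarithmic gap. We use the same deletion strategy. The new ingredient is a construction that hides a valuable set inside an arbitrary sparse query graph while preserving submodularity and every earlier answer.

**Main contributions:**

- We present Cross-Greedy, a deterministic $(8k^{1/4}+3)$-approximation that makes $O(kn^{2/3}\log^2 n+k^2n^{1/3})$ queries per update (Theorem 1).
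- We prove that every deterministic algorithm with $n^{1-\varepsilon}$ queries per update has factor $\Omega(k^{1/4})$, for $k$ up to a small power of $n$ (Theorem 3). Hence Cross-Greedy is optimal up to a constant.
- We show that the optimal factor with $n^\delta$ queries per update is $k^{1-\Theta(\delta)}$. When $k$ and the budget are polylogarithmic, keeping the best single item is optimal up to a factor $O(\log k)$ (Corollary 1).
- We transfer these results to the amortized cost of exact unlearning (Corollary 2).

## 2 Preliminaries

**Set functions.** Throughout, $|V|=n$, $f(\emptyset)=0$ and $f$ is monotone. We write $S+e$ for $S\cup\{e\}$ and $f(T\mid S)=f(S\cup T)-f(S)$. For distinct $a,b\notin S$, let

$$
D_af(S)=f(S+a)-f(S),\qquad D_aD_bf(S)=D_af(S+b)-D_af(S).
$$

The function $f$ is submodular if and only if $D_aD_bf\le0$ everywhere. We assume submodularity unless stated otherwise. One of our algorithms needs only a bound on the following parameter of Bogunovic *et al.* [15].

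**Definition 1 (Inverse curvature [15]).** The inverse curvature of $f$ is the smallest $\check\alpha\in[0,1]$ such that $f(e\mid A)\ge(1-\check\alpha)f(e\mid B)$ for all $A\subseteq B$ and $e\notin B$.

Submodular functions are those with $\check\alpha=0$.

**Dynamic model.** The set $X$ of *active* items is initially empty, and each update inserts or deletes one item. The algorithm knows $V$ and $k$. After each update it may query $f(S)$ for sets $S\subseteq X$ of any size, and it then outputs a subset of $X$ with at most $k$ items. Only queries are counted. The algorithm may remember all earlier answers, including those that involve items deleted since.

**Definition 2 (Update cost and factor).** A deterministic algorithm has *update cost* $Q$ if it never makes more than $Q$ queries in one update. It has *factor* $\rho$ if each output $S$ satisfies $\mathrm{OPT}(X)\le\rho f(S)$. Both conditions must hold for all objectives and all update sequences.

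**Greedy guarantee.** The procedure $\mathrm{Greedy}(j,Y)$ selects $\min\{j,|Y|\}$ items of $Y$, each time taking one of largest marginal gain. Ties are broken by a fixed order on $V$. It makes $O(j|Y|)$ queries.

**Lemma 1.** *Let $f$ have inverse curvature $\check\alpha<1$, and let $G=\mathrm{Greedy}(j,Y)$. For all $e\in Y$ and $B\supseteq G$,*

$$
f(e\mid B)\le\frac{f(G)}{(1-\check\alpha)\,j}.
$$

*In particular, $\mathrm{OPT}(Y)\le2f(\mathrm{Greedy}(k,Y))$ when $f$ is submodular.*

Proofs that are not given in the main text appear in the appendix.

## 3 Algorithms and their Guarantees

Cross-Greedy is given in Algorithm 1. It uses overlapping groups of items that form a disperser [16]. The groups depend only on $n$, so they can be fixed in advance, for instance by exhaustive search, without any queries.

**Lemma 2.** *Let $N=\lceil n^{1/3}\rceil$ and $d=\lceil\log_2n\rceil+2$. There are sets $W_1,\dots,W_N\subseteq V$ with the following properties, where $\mathrm{gr}(e)=\{i:e\in W_i\}$.*

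1. *$1\le|\mathrm{gr}(e)|\le d$ for all $e$, and $|W_i|\le d\lceil n/N\rceil$ for all $i$.*
2. *For each $J\subseteq[N]$ with $|J|\le N/2$, fewer than $N$ items satisfy $\mathrm{gr}(e)\subseteq J$.*

The algorithm stores a short greedy summary $G_i$ of each group, together with its value. The summaries are initially empty. Given a set $R$, the *overlap* of two summaries is

$$
I(i,j\mid R):=f(G_j\mid R)-f(G_j\mid R\cup G_i)\ \ge 0 .
$$

---

**Algorithm 1** Cross-Greedy, after the insertion or deletion of an item $x$

1. For each $i\in\mathrm{gr}(x)$, set $G_i\leftarrow\mathrm{Greedy}(r,W_i\cap X)$, where $r=\lceil k^{3/4}\rceil$.
2. Set $A\leftarrow\mathrm{Greedy}(k,G_1\cup\dots\cup G_N)$.
3. Set $v\leftarrow\max\{f(A),f(G_1),\dots,f(G_N)\}$, $\ \theta\leftarrow vk^{-3/4}$ and $R\leftarrow A$.
4. While some $i$ satisfies $\sum_{j=1}^N I(i,j\mid R)>N\theta$, set $R\leftarrow R\cup G_i$ for the smallest such $i$.
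5. For each $i$, set $J_i\leftarrow\{j:I(i,j\mid R)>2\theta\}$.
6. Set $Z\leftarrow\{e\in X:\mathrm{gr}(e)\subseteq J_i\text{ for some }i\}$ and $A'\leftarrow\mathrm{Greedy}(k,Z)$.
7. Return the most valuable of $A,A',G_1,\dots,G_N$.

---

The set $R$ is a reference against which most items should have small marginal gain. Checking this item by item would take linearly many queries. Instead, the algorithm infers it from the overlaps: if two summaries each account for an item, and they share little beyond $R$, then $R$ accounts for the item too. The set $Z$ contains the items for which this inference may fail, and it is small enough to search directly.

### 3.1 Approximation guarantee

**Intermediate results.** We first bound the value of $R$ and the size of $Z$.

**Lemma 3.** *The loop in Step 4 runs at most $2\sqrt k$ times. When it ends, $f(R)\le v+4k\theta$. Moreover, $|Z|\le N^2$.*

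The key lemma controls all remaining items without querying any of them against $R$. It is the submodular form of a standard inequality on common information [17].

**Lemma 4.** *Every $e\in X\setminus Z$ satisfies $f(e\mid R)\le4\theta$.*

*Proof.* Choose any $i\in\mathrm{gr}(e)$. Since $e\notin Z$, there is $j\in\mathrm{gr}(e)$, possibly equal to $i$, with $I(i,j\mid R)\le2\theta$. Write $R_i=R\cup G_i$ and $R_j=R\cup G_j$. Then

$$
f(R+e)\le f(R_i+e)+f(R_j+e)-f(R_i\cup R_j) \tag{2}
$$

$$
\le f(R_i)+f(R_j)-f(R_i\cup R_j)+2\theta \tag{3}
$$

$$
=f(R)+I(i,j\mid R)+2\theta . \tag{4}
$$

For Eq. (2), apply submodularity to $R_i+e$ and $R_j+e$. Their intersection contains $R+e$ and their union contains $R_i\cup R_j$, so monotonicity gives the stated form. Eq. (3) follows from Lemma 1: the item $e$ lies in both $W_i\cap X$ and $W_j\cap X$, so each of its two marginal gains is at most $v/r\le\theta$. Eq. (4) is the definition of the overlap. ∎

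**Main result.** We combine these lemmas by splitting an optimal solution according to membership in $Z$.

**Theorem 1.** *Cross-Greedy has factor $8k^{1/4}+3$ and update cost $O(kn^{2/3}\log^2n+k^2n^{1/3})$.*

### 3.2 Smaller budgets

For budgets below $n^{2/3}$, we iterate the two-level scheme of [11]. Fix $L\ge1$, and place the items at distinct leaves of a complete tree of height $L$ and arity $\lceil n^{1/L}\rceil$. A leaf stores its item if that item is active. An internal node stores $\mathrm{Greedy}(k,Y)$ and its value, where $Y$ is the union of the sets stored by its children.

After an update, Tree-Greedy recomputes the $L$ ancestors of the affected leaf, from the bottom up. It returns the most valuable set stored at any internal node.

**Theorem 2.** *Let $f$ be monotone with inverse curvature $\check\alpha<1$, not necessarily submodular. Tree-Greedy has update cost $O(Lk^2n^{1/L})$ and factor*

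$$
1+\frac{2L}{1-\check\alpha}\,k^{1-1/L}.
$$

## 4 Lower Bound

The adversary answers every query with a number that depends only on the size of the queried set. It uses its deletions to keep each item out of all but a few small queries. We then show that the same answers are consistent with an objective whose optimum is much larger.

**Setup.** Fix integers $k\ge2$ and $\ell,m\ge1$. Define

$$
t=\big\lceil k^{3/(2\ell+6)}\big\rceil\ge2,\qquad r_0=1,\qquad r_j=t^{j+1}\ \ (1\le j\le\ell),\qquad K=r_\ell\lceil\sqrt k\rceil ,
$$

$$
c_0=\frac{12}{r_1},\qquad c_j=\frac{14m}{r_j^2}\ \ (1\le j\le\ell),\qquad s_j=2r_{j+1}\ \ (0\le j<\ell),\qquad s_\ell=K .
$$

With $y_+=\max\{y,0\}$, let

$$
g_j(x)=c_j\int_0^x(2s_j-y)_+\,dy,\qquad h=\sum_{j=0}^{\ell}g_j,\qquad f_0(S)=\min\{h(|S|),k\}.
$$

Each $g_j$ is concave and nondecreasing, so $f_0$ is normalized, monotone and submodular. As in [4], the truncation makes large queries uninformative.

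**Intermediate results.** The first lemma records the sizes of these quantities.

**Lemma 5.** *We have $k<K\le2^{\ell+2}k^2$, $\ h(K)\ge k$ and $h(k)\le608\,\ell m\,k^{3/(\ell+3)}$.*

In a run of an algorithm, call a set *recorded* if it is the final output or a queried set with fewer than $K$ items. The *query graph* on $V$ joins two items if some recorded set contains both.

**Lemma 6.** *Let $n\ge3$, and run a deterministic algorithm with update cost $Q\ge1$ on $f_0$. There is a sequence of at most $3n/2$ updates after which at least $n/3$ items are active and every closed neighborhood in the query graph has at most $12QK^2\ln n$ items.*

The next lemma is the core of the argument. It places no restriction on the graph apart from the spacing of the hidden items.

**Lemma 7.** *Suppose $k>t^2$. Let $\Gamma$ be a graph on $V$, and let $O$ be a set of $k$ vertices at pairwise distance greater than $\ell$. Suppose each vertex is within distance $\ell$ of at most $m$ members of $O$. Then there is a normalized monotone submodular function $f$ such that*

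1. *$f(S)=f_0(S)$ whenever $S$ is a clique of $\Gamma$ or $|S|\ge K$;*
2. *$f(O)\ge k/4$.*

*Proof.* Let $\psi(y)=\big((1-y)_+\big)^2$. Fix $o\in O$, and let $B_j$ be the ball of radius $j$ around $o$, so that $B_0=\{o\}$. For $0\le j\le\ell$ define

$$
u_j(S)=\psi\Big(\frac{|S\cap B_j|}{r_j}\Big),\qquad U_j=\prod_{i=j+1}^{\ell}u_i,\qquad
w_j(S)=\begin{cases}\psi\Big(\dfrac{|S\setminus B_{j+1}|}{r_{j+1}}\Big),&j<\ell,\\[6pt] 1,&j=\ell.\end{cases}
$$

The dependence of these functions on $o$ is left implicit. Set

$$
\varphi_o=\sum_{j=0}^{\ell}(1-u_j)\,U_j\,(1-w_j),\qquad
F(S)=h(|S|)+\sum_{o\in O}\varphi_o(S),\qquad f=\min\{F,k\}. \tag{5}
$$

Each $\varphi_o$ is nonnegative. Hence $|S|\ge K$ implies $F(S)\ge h(K)\ge k$, and $f(S)=k=f_0(S)$.

Now let $S$ be a clique, possibly empty, and fix $o$ and $j<\ell$. If $S$ misses $B_j$, then $u_j(S)=1$. If $S$ meets $B_j$, then $S\subseteq B_{j+1}$ and $w_j(S)=1$. In both cases the $j$-th term of $\varphi_o(S)$ is zero, and the term $j=\ell$ is always zero. This proves the first claim and shows that $f(\emptyset)=0$.

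For $S=O$, each ball $B_j$ contains exactly one member of $S$, and $|O\setminus B_1|=k-1\ge r_1$. Thus $u_0(O)=w_0(O)=0$, and the term $j=0$ gives

$$
\varphi_o(O)\ge\prod_{i=1}^{\ell}\Big(1-\frac1{r_i}\Big)^2\ge\Big(1-\sum_{i=1}^{\ell}\frac1{r_i}\Big)^2\ge\frac14 .
$$

The last step uses $r_1\ge4$ and $r_{i+1}\ge2r_i$. This proves the second claim. Monotonicity and submodularity are verified in Appendix C.3. ∎

When $\ell=1$, the function $\varphi_o$ pays a bonus if $o$ appears together with many non-neighbors and few neighbors, where the scale is $r_1\approx k^{3/4}$. No recorded set earns this bonus. The bonus is not submodular by itself, and the concavity of $h$ compensates for that.

**Main result.** Choosing $O$ at random among the active items gives the following theorem.

**Theorem 3.** *Let $k\ge2$, $n\ge3$ and $\ell,m,Q\ge1$ be integers with*

$$
\big(600\cdot4^\ell\,k^6\,Q\ln n\big)^{\ell}\le n^{1-1/m}. \tag{6}
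$$

*Every deterministic algorithm with update cost $Q$ has factor at least*

$$
\frac{k^{\ell/(\ell+3)}}{2500\,\ell m}.
$$

Let $\rho^*(n,k,Q)$ denote the best factor of a deterministic algorithm with update cost $Q$.

**Corollary 1.** *The following hold for all sufficiently large $n$ and $k\ge2$.*

1. *For each fixed $\varepsilon\in(0,1/3)$ there is $\eta>0$ such that $\rho^*(n,k,n^{1-\varepsilon})=\Theta(k^{1/4})$ for $k\le n^\eta$.*
2. *For each fixed $\delta\in(0,1)$ there is $\eta>0$ such that $\rho^*(n,k,n^{\delta})$ is $\Omega(k^{1-3\delta})$ and $O(k^{1-\delta/2})$ for $k\le n^\eta$.*
3. *If $k$ and $Q\ge1$ are bounded by a fixed power of $\log n$, then $\rho^*(n,k,Q)$ is $\Omega(k/\log k)$ and at most $k$.*

*The constants in the first two statements depend only on $\varepsilon$ and $\delta$, respectively.*

**Interpretation.** With $O(n)$ queries per update, recomputation gives a constant factor [2]. Any polynomial saving over this cost raises the factor to order $k^{1/4}$. The optimal factor then stays at that order until the budget falls to about $n^{2/3}$. In contrast, randomized algorithms achieve $2+\varepsilon$ with an expected cost per update that does not depend on $n$, when the updates are fixed in advance [8].

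**Remark 1.** Lemma 6 uses two features of the model: the budget applies to each update, and deleted items cannot be queried. Theorem 3 makes no claim about algorithms that may query deleted items. For amortized budgets it applies in the setting of Section 5.

## 5 Application to Exact Unlearning

Exact unlearning asks that, after a deletion, a system be in the state it would have reached had the item never been present [18, 19]. Applied to the entire memory of a deterministic algorithm, this requirement is history independence [20].

**Definition 3.** A deterministic algorithm is *history independent* if its memory after each update is determined by $X$ and the restriction of $f$ to subsets of $X$. It has *amortized cost* $Q$ if it makes at most $QT+C$ queries on every sequence of $T$ updates, where $C$ does not depend on $T$. Items may be reinserted.

Cross-Greedy and Tree-Greedy are history independent, because their groups, tree and tie-breaking rules are fixed in advance. For such algorithms, amortization saves at most a factor of two.

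**Proposition 1.** *A history independent algorithm with amortized cost $Q$ has update cost $2Q$.*

*Proof.* Fix $f$, and suppose that the update from $X$ to $X'$ takes $q$ queries. By history independence it takes $q$ queries every time it occurs. Insert the items of $X$, and then move to $X'$ and back $T$ times. This gives $Tq\le Q(|X|+2T)+C$. Letting $T\to\infty$ yields $q\le2Q$. ∎

Replacing $Q$ by $2Q$ does not affect the proof of Corollary 1, so we obtain the following.

**Corollary 2.** *All three statements of Corollary 1 hold for deterministic history independent algorithms, with amortized cost in place of update cost.*

## 6 Conclusion

We have shown that $\Theta(k^{1/4})$ is the optimal approximation factor for deterministic dynamic submodular maximization with a polynomially sublinear budget at every update and no access to deleted items.Two questions remain. For budgets $n^\delta$ with $\delta\le2/3$, we have shown that the factor is $k^{1-\Theta(\delta)}$ but have not found the exact exponent. We have also not determined the optimal factor for amortized algorithms that retain their history.

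# Appendix

## A Organization of the Appendix

– Appendix B: Proofs from Sections 2 and 3

– Appendix C: Proofs from Section 4

## B Proofs from Sections 2 and 3

### B.1 Proof of Lemma 1

The claim is trivial if $e\in B$. Otherwise $e\notin G$, so Greedy made $j$ selections and $e$ was a candidate each time. By Definition 1, each selection gained at least $(1-\check\alpha)f(e\mid B)$. Summing the gains proves the inequality.

For submodular $f$, $j=k$ and an optimal set $O\subseteq Y$, it follows that $f(O)\le f(G)+\sum_{o\in O}f(o\mid G)\le2f(G)$. ∎

### B.2 Proof of Lemma 2

Pad $V$ with dummy items to size $N\lceil n/N\rceil$. Draw $d$ independent uniformly random colorings in which each color of $[N]$ is used exactly $\lceil n/N\rceil$ times. Let $W_i$ contain the real items that receive color $i$ at least once. The first property always holds.

Fix $J$ with $|J|\le N/2$ and a set of $N$ real items. In one coloring, their colors are sampled without replacement, so all of them lie in $J$ with probability at most $2^{-N}$. By a union bound, the second property fails with probability at most $2^Nn^N2^{-dN}\le2^{-N}<1$. ∎

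### B.3 Proof of Lemma 3

By Lemma 1, every item of every $G_j$ has marginal gain at most $v/k$ with respect to any superset of $A$. Since $r\le2k^{3/4}$, throughout the loop we have

$$
f(G_j\mid R)\le\frac{rv}{k}\le2\sqrt k\,\theta\qquad\text{for all }j. \tag{7}
$$

If $\theta=0$, then all overlaps vanish, the loop does not run, and every $J_i$ is empty. Since no $\mathrm{gr}(e)$ is empty, $Z=\emptyset$ and the lemma holds.

Suppose $\theta>0$. The potential $\frac1N\sum_jf(G_j\mid R)$ is nonnegative and starts at no more than $2\sqrt k\,\theta$. Adding $G_i$ to $R$ lowers it by $\frac1N\sum_jI(i,j\mid R)>\theta$. Hence there are at most $2\sqrt k$ iterations. By Eq. (7), each raises $f(R)$ by at most $2\sqrt k\,\theta$, so at the end $f(R)\le f(A)+4k\theta\le v+4k\theta$.

At that point $\sum_jI(i,j\mid R)\le N\theta$ for every $i$. Overlaps are nonnegative, so $|J_i|\le N/2$. By Lemma 2, each of the $N$ sets $J_i$ contributes fewer than $N$ items to $Z$. ∎

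### B.4 Proof of Theorem 1

Step 1 maintains $G_i=\mathrm{Greedy}(r,W_i\cap X)$ for all $i$. Thus every queried set is contained in $X$. Since $r\le k$, every candidate output is feasible.

Let $O$ be optimal for $X$. By submodularity and Lemmas 1, 3 and 4,

$$
\begin{aligned}
f(O)&\le f(O\cap Z)+f(R)+\sum_{o\in O\setminus Z}f(o\mid R)\\
&\le2f(A')+(v+4k\theta)+4k\theta\\
&=2f(A')+(1+8k^{1/4})\,v .
\end{aligned}
$$

The output has value $\max\{v,f(A')\}$, which gives the stated factor.

Step 1 makes $O(d^2r\lceil n/N\rceil)$ queries, and Step 2 makes $O(krN)$. Computing all overlaps for one set $R$ takes $O(N^2)$ queries, so Steps 4 and 5 make $O(\sqrt k\,N^2)$ in total. Identifying $Z$ takes no queries, and computing $A'$ takes $O(kN^2)$. The sum is $O(kn^{2/3}\log^2n+k^2n^{1/3})$. ∎

### B.5 Proof of Theorem 2

Each update runs Greedy $L$ times on at most $k\lceil n^{1/L}\rceil$ active items, which gives the cost.

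Let $v$ be the value of the output, let $O$ be optimal, and put $k_j=\lceil k^{j/L}\rceil$. For $o\in O$, let $T_0^o=\{o\}$. For $1\le j\le L$, let $T_j^o$ consist of the first $k_j$ items selected at the ancestor of $o$ of height $j$, or all of them if there are fewer. Then $T_{j-1}^o$ is part of the input of that ancestor. The set $T_L^o$ is the set $T$ stored at the root, for every $o$.

Start from $T$. For $j=L,L-1,\dots,1$ and each $o\in O$, add the items of $T_{j-1}^o$ one at a time. When such an item is added, $T_j^o$ is already present, so by Lemma 1 the item gains at most $v/((1-\check\alpha)k_j)$. The final set contains $O$. Since $k_{j-1}/k_j\le2k^{-1/L}$,

$$
f(O)\le f(T)+\frac{kv}{1-\check\alpha}\sum_{j=1}^L\frac{k_{j-1}}{k_j}\le\Big(1+\frac{2L}{1-\check\alpha}k^{1-1/L}\Big)v .\qquad∎
$$

## C Proofs from Section 4

### C.1 Proof of Lemma 5

We use $k^{3/(2\ell+6)}\le t\le2k^{3/(2\ell+6)}$. Since $\frac12\le\frac{\ell+1}{\ell+3}\le1$, we have $k^{3/4}\le r_\ell\le2^{\ell+1}k^{3/2}$. Therefore $k<k^{5/4}\le K\le2^{\ell+2}k^2$. Also,

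$$
h(K)\ge g_\ell(K)=\tfrac32c_\ell K^2=21m\lceil\sqrt k\rceil^2\ge k .
$$

For all $x\ge0$ we have $g_j(x)\le\min\{2c_js_j^2,\ 2c_js_jx\}$. The first bound gives $g_0\le96t^2$, and $g_j\le112mt^2$ for $1\le j<\ell$. The second gives

$$
g_\ell(k)\le\frac{28mk\lceil\sqrt k\rceil}{r_\ell}\le\frac{56mk^{3/2}}{t^{\ell+1}}\le56mt^2 .
$$

Summing, $h(k)\le152\,\ell mt^2\le608\,\ell m\,k^{3/(\ell+3)}$. ∎

### C.2 Proof of Lemma 6

We need the following known fact about the cup game [21], and include its short proof.

**Lemma 8.** *Start with $n$ empty cups. In each round, at most $\lambda$ units of water are distributed among the cups, and then a fullest cup is emptied. No cup ever holds more than $\lambda(2+\ln n)$.*

*Proof.* Let $a_j=1+\sum_{i=j+1}^n1/i$. We show by induction on the rounds that, after each round and for every $j$, the $j$ fullest cups hold at most $\lambda a_j$ on average.

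Let $j<n$. After water is added, the $j+1$ fullest cups have average at most $\lambda a_{j+1}+\lambda/(j+1)=\lambda a_j$. Once the fullest is emptied, the other $j$ are the fullest cups, and their average is no larger. For $j=n$, the total after emptying is at most $(n+1)\lambda(1-1/n)\le n\lambda$.

Thus, even in the middle of a round, no cup holds more than $\lambda(a_1+1)\le\lambda(2+\ln n)$. ∎

We now prove Lemma 6. The *load* of an item is the number of recorded sets so far that contain it. Perform $\lfloor n/2\rfloor$ rounds. In each round, insert two items that have never been inserted, and then delete an active item of largest load. At the end, $\lfloor n/2\rfloor\ge n/3$ items are active.

Give each item a cup that holds its load while the item is active and is empty otherwise. The algorithm processes at most three updates between consecutive choices of an item to delete. The same holds before the first choice and after the last. Counting the final output, each such period produces at most $3Q+1\le4Q$ recorded sets, and so adds at most $\lambda=4QK$ to the total load. Each deletion empties a fullest cup.

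An item gains load only while it is active, and no item is reinserted. By Lemma 8, every item, including every deleted one, has final load at most $4QK(2+\ln n)\le12QK\ln n$. Each recorded set has fewer than $K$ items, and the bound on neighborhoods follows. ∎

### C.3 Monotonicity and submodularity in Lemma 7

**A product rule.** For any set functions $q$ and $p$, expanding both sides gives

$$
\begin{aligned}
D_aD_b(qp)(S)={}&p(S)\,D_aD_bq(S)+D_aq(S+b)\,D_bp(S)\\
&+D_bq(S+a)\,D_ap(S)+q(S+a+b)\,D_aD_bp(S).
\end{aligned}\tag{8}
$$

Let $\mathcal P$ be the class of $[0,1]$-valued set functions $p$ with $D_ap\le0$ and $D_aD_bp\ge0$. By Eq. (8), $\mathcal P$ is closed under products.

On $[0,\infty)$, the function $\psi$ is convex and nonincreasing, and both $\psi$ and $\psi'$ are 2-Lipschitz. Hence, for any $B\subseteq V$ and $r>0$, the function $p(S)=\psi(|S\cap B|/r)$ belongs to $\mathcal P$ and satisfies

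$$
|D_ap|\le\frac2r\,\mathbf 1[a\in B],\qquad|D_aD_bp|\le\frac2{r^2}\,\mathbf 1[a,b\in B]. \tag{9}
$$

**Decomposition.** For each $o$, put $q_j=1-u_j$ and $p_j=U_jw_j\in\mathcal P$. The sum $\sum_j(1-u_j)U_j$ telescopes to $1-\prod_ju_j$. Therefore Eq. (5) can be written as

$$
F=\sum_{o\in O}\Big(1-\prod_{j=0}^{\ell}u_j\Big)+\sum_{j=0}^{\ell}F_j,
$$

where

$$
F_j(S)=g_j(|S|)-E_j(S),\qquad E_j=\sum_{o\in O}q_jp_j .
$$

The first sum is monotone and submodular, because each product lies in $\mathcal P$. We will show that

$$
D_aF_j(S)\ge0\quad\text{and}\quad D_aD_bF_j(S)\le0\qquad\text{for all }j\text{ and all }|S|<K. \tag{10}
$$

**Case 1: $|S|\ge s_j$.** Since $|S|<K=s_\ell$, we have $j<\ell$ and $|S|\ge2r_{j+1}$. For every $o$, one of $S\cap B_{j+1}$ and $S\setminus B_{j+1}$ has at least $r_{j+1}$ items. So $u_{j+1}$ or $w_j$ vanishes on $S$ and on all its supersets, and hence so does $p_j$. It follows that $E_j$ vanishes on these sets. Eq. (10) then holds because $g_j$ is concave and nondecreasing.

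**Case 2: $|S|<s_j$.** Here $|S|+2\le2s_j$, so $g_j$ is quadratic on $[\,|S|,|S|+2\,]$. Its second difference at $|S|$ equals $-c_j$. Its first difference is $c_j(2s_j-|S|-\frac12)\ge c_js_j$. It therefore suffices to prove

$$
D_aE_j(S)\le c_js_j\qquad\text{and}\qquad-D_aD_bE_j(S)\le c_j. \tag{11}
$$

We first bound the differences of the two factors. For $j=0$ we have $q_0(S)=\mathbf 1[o\in S]$, so at every set

$$
\sum_oD_aq_0\le1,\qquad D_aD_bq_0=0. \tag{12}
$$

For $j\ge1$, an item lies in $B_j$ for at most $m$ choices of $o$. By Eq. (9), at every set

$$
\sum_oD_aq_j\le\frac{2m}{r_j},\qquad\sum_o|D_aD_bq_j|\le\frac{2m}{r_j^2}. \tag{13}
$$

The function $p_\ell$ is constant. For $j<\ell$, the function $p_j$ is a product of $[0,1]$-valued factors, so Eq. (9) and $r_{i+1}\ge2r_i$ give

$$
|D_ap_j|\le\sum_{i=j+1}^{\ell}\frac2{r_i}+\frac2{r_{j+1}}\le\frac6{r_{j+1}}. \tag{14}
$$

For the first inequality in Eq. (11), note that $q_j$ is nonnegative and nondecreasing, while $p_j\in[0,1]$ is nonincreasing. Hence $D_a(q_jp_j)\le D_aq_j$. Eqs. (12) and (13) give

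$$
D_aE_0\le1\le c_0s_0,\qquad D_aE_j\le\frac{2m}{r_j}\le c_js_j\quad(j\ge1),
$$

where the last step uses $s_j\ge r_j$.

For the second inequality, apply Eq. (8) to $q_jp_j$, discard its last term, which is nonnegative, and sum over $o$. Eqs. (12)–(14) give

$$
-D_aD_bE_j(S)\le
\begin{cases}
2\cdot\dfrac6{r_1}, & j=0,\\[8pt]
\dfrac{2m}{r_j^2}+2\cdot\dfrac{2m}{r_j}\cdot\dfrac6{r_{j+1}}, & 1\le j<\ell,\\[8pt]
\dfrac{2m}{r_\ell^2}, & j=\ell.
\end{cases}
$$

Since $r_{j+1}\ge2r_j$, each of these is at most $c_j$. This proves Eq. (11), and hence Eq. (10).

**Truncation.** If $|S|\ge K$, then $f=k$ on $S$ and its supersets, so all differences at $S$ vanish.

If $|S|<K$, write $x=F(S)$, $y=D_aF(S)$ and $z=D_bF(S)$. We have shown that $y,z\ge0$ and $F(S+a+b)\le x+y+z$. The map $\chi(x)=\min\{x,k\}$ is nondecreasing and concave. Thus $D_af(S)\ge0$, and

$$
f(S+a+b)+f(S)\le\chi(x+y+z)+\chi(x)\le\chi(x+y)+\chi(x+z)=f(S+a)+f(S+b).
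$$

So $f$ is monotone and submodular on all of $2^V$. ∎

### C.4 Proof of Theorem 3

If $k\le t^2$, then $k^{\ell/(\ell+3)}\le4$ and the claimed bound is less than 1. Assume $k>t^2$.

Run the algorithm on $f_0$ with the updates from Lemma 6. Let $X$ be the final active set, $S$ the final output and $\Gamma$ the query graph. By Lemmas 5 and 6, closed neighborhoods have size at most

$$
\Delta:=192\cdot4^\ell k^4Q\ln n ,
$$

so balls of radius $\ell$ have size at most $\Delta^\ell$. Put $\pi=\Delta^\ell/|X|$. Since $|X|\ge n/3$, Eq. (6) gives

$$
k^2\pi\le\frac{(3k^2\Delta)^\ell}{n}\le n^{-1/m}.
$$

Draw $k$ items independently and uniformly from $X$. The probability that two draws are within distance $\ell$ of each other, which includes being equal, is at most $k^2\pi/2\le1/2$. The probability that some vertex is within distance $\ell$ of more than $m$ draws is at most

$$
n(k\pi)^{m+1}\le n\cdot n^{-(m+1)/m}\,k^{-(m+1)}\le\tfrac14 .
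$$

Hence some $O\subseteq X$ satisfies the hypotheses of Lemma 7. Let $f$ be the resulting objective.

Every set queried in the run is either a clique of $\Gamma$ or has at least $K$ items, so $f$ and $f_0$ agree on it. Now run the algorithm on $f$ with the same updates. Since it is deterministic, induction on the queries shows that it asks the same queries, receives the same answers and outputs $S$. The set $S$ is a clique, so $f(S)\le h(k)$, while $\mathrm{OPT}(X)\ge f(O)\ge k/4$. By Lemma 5, the factor is at least

$$
\frac{k}{4\cdot608\,\ell m\,k^{3/(\ell+3)}}\ge\frac{k^{\ell/(\ell+3)}}{2500\,\ell m}.\qquad∎
$$

### C.5 Proof of Corollary 1

For the first statement, choose $0<\eta<\min\{\varepsilon/12,\ 1/3-\varepsilon\}$. For large $n$, the cost in Theorem 1 is at most $n^{1-\varepsilon}$. Eq. (6) holds with $\ell=1$ and $m=\lceil2/\varepsilon\rceil$, which gives the matching lower bound.

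For the second, take $\ell=\lceil1/\delta\rceil-1\ge1$. Since $\ell\delta<1$, Eq. (6) holds for a large enough constant $m$, a small enough $\eta$ and all large $n$. Moreover, $\ell/(\ell+3)\ge1-3\delta$. For the upper bound, apply Theorem 2 with $L=\lfloor1/\delta\rfloor+1$. This satisfies $\delta/2\le1/L<\delta$, so the cost is at most $n^\delta$ when $\eta$ is small enough.

For the third, take $\ell=\lceil\log_2k\rceil$ and $m=2$. The logarithm of the left side of Eq. (6) is $O((\log\log n)^2)$, so Eq. (6) holds for large $n$. Since $k^{3/(\ell+3)}\le8$, the factor is $\Omega(k/\log k)$. Finally, querying each item on insertion and returning the most valuable active item gives factor $k$, by subadditivity. This algorithm is history independent if it discards the values of deleted items. ∎
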